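\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[itemize]{itemsep=0pt,parsep=2pt,topsep=2pt,leftmargin=0.8cm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A short convergence proof for RVI Q-learning\\ in average-reward semi-Markov decision processes}
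\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
Yu, Wan, and Sutton proved that asynchronous relative value iteration (RVI) Q-learning, in a finite weakly communicating semi-Markov decision process, converges almost surely to a compact connected set of solutions of the optimality equation. Under further conditions on the stepsizes and the update schedule, they obtained convergence to a single solution. Their proof rests on general stability and shadowing theorems from a companion paper. We give a short, self-contained proof of both statements. Each update is written as a random matrix times a fixed Lipschitz function of the iterate, so that one summation by parts handles sampling noise, holding-time estimation, and asynchrony together. The proof also shows that the model-dependent thresholds on the stepsize constants in the second statement are unnecessary.

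\section{Introduction}

Semi-Markov decision processes (SMDPs) describe control problems in which the time between decisions is random; Markov decision processes (MDPs) are the case where that time is always one \cite{Put94}. Under the average-reward criterion, a basic model-free method for solving them is RVI Q-learning, an asynchronous stochastic approximation (SA) version of relative value iteration \cite{Sch71}. This paper gives an elementary proof of its convergence in weakly communicating SMDPs.

The algorithm was introduced for MDPs by Abounadi, Bertsekas, and Borkar \cite{ABB01} and extended by Wan, Naik, and Sutton \cite{WNS21a,WNS21b}. Wan, Yu, and Sutton \cite{WYS24} treated weakly communicating models, where solutions of the average-reward optimality equation (AOE) can differ by more than a constant. The result we reprove is due to Yu, Wan, and Sutton \cite[Thms.~3.1 and~3.2]{YWS25b} and has since been applied to multichain problems \cite{YuH26}. It asserts almost sure (a.s.) convergence to a set of AOE solutions and, under additional conditions, to one solution.

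To our knowledge, theirs is the only proof at this level of generality. Much of its work is done in the companion paper \cite{YWS25a}. There, boundedness of the iterates comes from extending the rescaling method of Borkar and Meyn \cite{BoM00} through stopping times and auxiliary processes, and convergence to a point comes from a shadowing theorem. Shadowing requires the errors to decay at an exponential rate exceeding the Lipschitz constant of the mean field. This is why the stepsize constants in \cite{YWS25b} must exceed a threshold that depends on the model.

More direct analyses exist for \emph{synchronous} RVI Q-learning in MDPs. Bravo and Cominetti \cite{BrC24} prove convergence by treating it as a nonexpansive iteration with summable errors. Kar, Chandak, Singh, and Bhatnagar \cite{KCSB26a,KCSB26b} obtain finite-time bounds in weakly communicating MDPs. They control the span of the values by the Bellman residual and, in \cite{KCSB26a}, use a contraction over blocks of iterations. We use counterparts of these ideas. Those analyses, however, rely on the reward-rate estimate shifting all components equally, so that it can be removed from the recursion. This fails for asynchronous updates.

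Our starting point is that a sample enters the update only through finitely many coefficients, which multiply fixed Lipschitz functions of the iterate. The partial sums of these coefficients can be estimated with no information about the iterates. The contributions are as follows:
\begin{itemize}
\item[(i)] We reduce the probabilistic part of the analysis to the convergence of series of independent random variables. A deterministic estimate then compares the iterates with an ordinary differential equation (ODE) before they are known to be bounded (Lems.~\ref{lem-track} and~\ref{lem-noise}).
\item[(ii)] We derive both boundedness and convergence to the solution set from the uniform decay of the Bellman residual along this ODE (Thm.~\ref{thm-set}). Neither a scaling limit nor a Lyapunov stability analysis is needed.
\item[(iii)] We obtain convergence to a point by adding up the errors in the same estimate (Thm.~\ref{thm-point}). This covers the conditions of \cite{YWS25b} with all their thresholds removed (Rem.~\ref{rem-rates}).
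\end{itemize}
Besides elementary facts about ODEs and finite Markov chains, we use two results without proof. One is the classical solvability of the AOE, stated in Sec.~\ref{sec-model}. The other is Kolmogorov's theorem that a series of independent centered random variables with summable variances converges a.s.

Section~\ref{sec-sa} proves two pathwise estimates for asynchronous SA. Section~\ref{sec-rvi} describes the model and the algorithm and states the theorems. Section~\ref{sec-proofs} proves them, and Sec.~\ref{sec-disc} comments on the scope of the argument.

\smallskip
\noindent{\bf Notation:} We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $|b|$ for the $\ell_1$-norm of a row vector $b$. The all-ones vector is $\one$, and $x+z$ means $x+z\one$ when $z$ is a scalar. The span of $x$ is $\spn(x):=\max_i x(i)-\min_i x(i)=2\min_{z\in\R}\|x+z\|$. The letter $C$ denotes a finite constant that can change from line to line. It may depend on the sample path and on a window length $L$, but not on iteration indices, time variables, or initial points of ODEs.

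\section{Asynchronous SA: Assumptions \& Two Pathwise Estimates}\label{sec-sa}

\subsection{Stepsizes and Local Clocks}

Let $\I$ be a set of $d$ components and let $\alpha_n>0$, $n\ge0$, be deterministic stepsizes. Iteration $n$ updates the components in a nonempty random set $Y_n\subset\I$. Put
\[
\nu(n,i):=\#\{k<n: i\in Y_k\},\qquad \Lambda_n:=\sum_{k<n}\alpha_k,\qquad
N(n,x):=\min\Big\{m>n:\sum_{k=n}^m\alpha_k\ge x\Big\}.
\]
The following conditions are equivalent to \cite[Assums.~2.3 and~2.4]{YWS25b}.

\begin{assumption}[Stepsizes]\label{as-step}\hfill
\begin{itemize}
\item[\rm(i)] $\{\alpha_n\}$ is eventually nonincreasing, $\sum_n\alpha_n=\infty$, and $\sum_n\alpha_n^2<\infty$.
\item[\rm(ii)] For every $x\in(0,1)$, $\sup_n\alpha_{\lfloor xn\rfloor}/\alpha_n<\infty$ and $\Lambda_{\lfloor xn\rfloor}/\Lambda_n\to1$.
\end{itemize}
\end{assumption}

\begin{assumption}[Update schedule]\label{as-sched}\hfill
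\begin{itemize}
\item[\rm(i)] There is a constant $\Delta>0$ with $\liminf_n\nu(n,i)/n\ge\Delta$ a.s.\ for every $i$.
\item[\rm(ii)] For every $x>0$ and $i,j\in\I$, the ratio
$\sum_{k=\nu(n,i)}^{\nu(N(n,x),i)}\alpha_k\big/\sum_{k=\nu(n,j)}^{\nu(N(n,x),j)}\alpha_k$
has a limit a.s.\ as $n\to\infty$.
\end{itemize}
\end{assumption}

Define the local clock of component $i$, the mean clock, and the window of length $L>0$ by
\[
t_n(i):=\Lambda_{\nu(n,i)},\qquad t_n:=\frac1d\sum_{i\in\I}t_n(i),\qquad J_n(L):=\{m\ge n: t_m\le t_n+L\}.
\]
Up to the factor $1/d$, $t_n$ is the time variable used in \cite{YWS25a,YWS25b}. The first lemma says that all clocks eventually run at the same speed, an observation that goes back to Borkar \cite{Bor98}.

\begin{lemma}\label{lem-clock}
Under Assums.~\ref{as-step} and~\ref{as-sched}, the following hold a.s. For some constant $K$ and all large $n$,
\begin{equation}\label{eq-mesh}
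\alpha_n/d\le t_{n+1}-t_n\le K\alpha_n .
\end{equation}
Moreover, $\max_{m\in J_n(L)}\big|(t_m(i)-t_m)-(t_n(i)-t_n)\big|\to0$ as $n\to\infty$, for every $i$ and $L$.
\end{lemma}

\begin{proof}
For large $n$ we have $\lfloor\Delta n/2\rfloor\le\nu(n,i)\le n$. By Assum.~\ref{as-step}, this gives $\alpha_n\le\alpha_{\nu(n,i)}\le K\alpha_n$, and hence \eqref{eq-mesh}. It also gives $t_n(i)/\Lambda_n\to1$, and hence $t_n(i)/t_n\to1$.

Fix a rational $x>0$ and cut the iterations into blocks at $n_0:=0$, $n_{l+1}:=N(n_l,x)$. Let $D_l(i)$ and $D_l$ be the increments of $t_n(i)$ and $t_n$ from $n_l$ to $n_{l+1}$. Since $\alpha_n\to0$, \eqref{eq-mesh} shows that $x/(2d)\le D_l\le2Kx$ for large $l$. At $n=n_l$, the sum for component $i$ in Assum.~\ref{as-sched}(ii) equals $D_l(i)+o(1)$, and the average of these $d$ sums equals $D_l+o(1)$. That assumption therefore implies that $D_l(i)/D_l$ has a limit. By the Stolz--Ces\`aro theorem, the limit equals $\lim_l t_{n_l}(i)/t_{n_l}=1$. Thus $D_l(i)-D_l\to0$.

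For large $n$, the range from $n$ to $m\in J_n(L)$ consists of at most $2dL/x$ whole blocks and at most two partial blocks. The difference between the local and mean clocks changes by $o(1)$ on each whole block and by at most $dD_l\le2dKx$ on each partial block. So the maximum in the lemma has upper limit at most $4dKx$. Let $x\downarrow0$.
\end{proof}

\subsection{A Tracking Estimate}

This subsection is deterministic, and $t_n\uparrow\infty$ can be any sequence. Let $\phi:\R^d\to\R^{d'}$ be Lipschitz and let $B,B_0,B_1,\ldots$ be $d\times d'$ matrices. We compare the recursion
\begin{equation}\label{eq-rec}
x_{n+1}=x_n+B_n\phi(x_n)
\end{equation}
with the flow $\Phi_t$, $t\in\R$, of the ODE $\dot x=h(x)$, where $h:=B\phi$. Set $W_n:=\sum_{k<n}B_k-t_nB$ and
\[
\varepsilon_n(L):=\max_{m\in J_n(L)}\big(\|W_m-W_n\|+t_{m+1}-t_m\big),\qquad
V(L):=\sup_n\max_{m\in J_n(L)}\sum_{k=n}^{m-1}\|B_k\|.
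\]
The iterates appear in neither quantity. Measuring noise by its sums over windows follows Kushner and Clark \cite{KuC78}; Liu, Chen, and Zhang \cite{LCZ25} use conditions of this type to prove stability under Markovian noise.

\begin{lemma}\label{lem-track}
If $V(L)<\infty$, then for all $n$ and all $m\in J_n(L)$, we have $\|x_m\|\le C(1+\|x_n\|)$ and
\begin{equation}\label{eq-track}
\|x_m-\Phi_{t_m-t_n}(x_n)\|\le C\,\varepsilon_n(L)\,(1+\|x_n\|).
\end{equation}
\end{lemma}

\begin{proof}
Write $M:=1+\|x_n\|$ and $\varepsilon:=\varepsilon_n(L)$. Since $\|x_{k+1}-x_k\|\le C\|B_k\|(1+\|x_k\|)$, we have $1+\|x_m\|\le e^{CV(L)}M$, and then $\sum_{k=n}^{m-1}\|x_{k+1}-x_k\|\le CM$. Summation by parts gives
\begin{align*}
x_m-x_n-\sum_{k=n}^{m-1}(t_{k+1}-t_k)h(x_k)
&=\sum_{k=n}^{m-1}(W_{k+1}-W_k)\phi(x_k)\\
&=(W_m-W_n)\phi(x_m)-\sum_{k=n}^{m-1}(W_{k+1}-W_n)\big(\phi(x_{k+1})-\phi(x_k)\big),
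\end{align*}
and the last expression has norm at most $C\varepsilon M$.

Let $y_k:=\Phi_{t_k-t_n}(x_n)$. The ODE solution from $x_n$ has speed at most $CM$ on $[0,L]$. So the left side above, with $y$ in place of $x$, has norm at most $CM\sum_{k=n}^{m-1}(t_{k+1}-t_k)^2\le C\varepsilon M$. Subtracting, we get
\[
\|x_m-y_m\|\le C\varepsilon M+C\sum_{k=n}^{m-1}(t_{k+1}-t_k)\|x_k-y_k\|,\qquad m\in J_n(L).
\]
The discrete Gronwall inequality yields \eqref{eq-track}.
\end{proof}

\section{RVI Q-Learning in Weakly Communicating SMDPs}\label{sec-rvi}

\subsection{The Model and Its Optimality Equation}\label{sec-model}

Let $\cS$ and $\cA$ be finite sets of states and actions, and let $\I:=\cS\times\cA$. Each pair $i=(s,a)$ determines the joint law $\mathbb P_i$ of a next state $S$, a holding time $\tau\ge0$, and a reward $R$. Write $p_i(s'):=\mathbb P_i(S=s')$, $\bar\tau_i:=\E_i[\tau]$, and $r_i:=\E_i[R]$.

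\begin{assumption}[The model]\label{as-model}\hfill
\begin{itemize}
\item[\rm(i)] For every $i$, $\bar\tau_i>0$ and $\E_i[\tau^2+R^2]<\infty$.
\item[\rm(ii)] The SMDP is weakly communicating: there is a set $\cS_c\subset\cS$, closed under all actions, in which each state can be reached from each other under some policy, and the states outside $\cS_c$ are transient under every policy.
\end{itemize}
\end{assumption}

The reward rate of a policy is the lower limit, as $t\to\infty$, of its expected reward up to time $t$ divided by $t$. For $q\in\R^{\I}$, let $v_q(s):=\max_a q(s,a)$. We use the following classical fact \cite{ScF78,Yus82}: \emph{under Assum.~\ref{as-model}, the optimal reward rate $r^*$ is the same for all initial states, and there is a solution $q$ of the AOE}
\[
q(i)=r_i-\bar\tau_i\,r^*+\sum_{s'}p_i(s')v_q(s'),\qquad i\in\I .
\]
The set $\Q$ of solutions is the zero set of the Bellman residual $g$, defined by
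\begin{equation}\label{eq-g}
g(q)(i):=\frac{r_i+\sum_{s'}p_i(s')v_q(s')-q(i)}{\bar\tau_i}-r^* .
\end{equation}
Note that $g(q+z)=g(q)$ for every scalar $z$.

\subsection{The Algorithm}

The algorithm of \cite{YWS25b} starts from given vectors $Q_0$ and $T_0\ge0$ in $\R^\I$. At iteration $n$ it draws a fresh sample $(S^i_{n+1},\tau^i_{n+1},R^i_{n+1})$ for each $i\in Y_n$. Here ``fresh'' means that the sample has conditional law $\mathbb P_i$ given the history $\F_n$, which includes $Y_0,\ldots,Y_n$ and the samples of all earlier iterations. Components outside $Y_n$ keep their values, and for $i\in Y_n$,
\begin{align}
Q_{n+1}(i)&=Q_n(i)+\alpha_{\nu(n,i)}\left(\frac{R^i_{n+1}+v_{Q_n}(S^i_{n+1})-Q_n(i)}{\max\{T_n(i),\eta_n\}}-f(Q_n)\right),\label{eq-Q}\\
T_{n+1}(i)&=T_n(i)+\beta_{\nu(n,i)}\big(\tau^i_{n+1}-T_n(i)\big).\label{eq-T}
\end{align}
The sequences $\{\beta_n\}$ and $\{\eta_n\}$ are deterministic, and $f:\R^\I\to\R$ supplies an estimate of $r^*$.

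\begin{assumption}[The algorithm's parameters]\label{as-alg}
Assums.~\ref{as-step} and~\ref{as-sched} hold. In addition, $0\le\beta_n\le1$, $\sum_n\beta_n=\infty$, $\sum_n\beta_n^2<\infty$, and $0<\eta_n\to0$.
\end{assumption}

\begin{assumption}[The function $f$]\label{as-f}\hfill
\begin{itemize}
\item[\rm(i)] $f$ is Lipschitz, and $z\mapsto f(q+z)$ is strictly increasing on $\R$ for every $q$.
\item[\rm(ii)] $\liminf_{|z|\to\infty}f(z\one)/z>0$.
\end{itemize}
\end{assumption}

\begin{remark}
Every $f$ allowed by \cite[Assum.~3.3]{YWS25b} satisfies Assum.~\ref{as-f}. That paper requires (i). It also requires that $f_\infty(q):=\lim_{c\to\infty}f(cq)/c$ exist for all $q$ and that $z\mapsto f_\infty(z\one)$ be strictly increasing. Since $f_\infty(0)=0$, the ratio in (ii) then tends to $f_\infty(\one)>0$ as $z\to\infty$ and to $-f_\infty(-\one)>0$ as $z\to-\infty$. \qed
\end{remark}

\subsection{Convergence Results}

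Let $\Q_f:=\{q\in\Q: f(q)=r^*\}$. Let $\bar x(\cdot)$ be the piecewise linear path with $\bar x(t_n)=Q_n$, extended by $\bar x(t):=Q_0$ for $t<0$.

\begin{theorem}[{cf.\ \cite[Thm.~3.1]{YWS25b}}]\label{thm-set}
Under Assums.~\ref{as-model}--\ref{as-f}, the following hold a.s.
\begin{itemize}
\item[\rm(i)] $\{Q_n\}$ is bounded and converges to its set of limit points, which is a compact connected subset of $\Q_f$. In particular, $f(Q_n)\to r^*$.
\item[\rm(ii)] If a subsequence $Q_{n_k}$ converges to $q$, then for every $\delta>0$,
\[
\inf\big\{|u| : u\in\R,\ \|\bar x(t_{n_k}+u)-q\|>\delta\big\}\to\infty\quad\text{as }k\to\infty .
\]
\end{itemize}
\end{theorem}

Our rescaling of time by $1/d$ does not affect (ii). For convergence to a point, we ask that the errors decay at some exponential rate, however small, on the time scale $\Lambda_n$.

\begin{assumption}[Rate conditions]\label{as-rate}
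For some constant $\mu>0$:
\begin{itemize}
\item[\rm(i)] $\mu\alpha_n\le\beta_n\le e^{-\mu\Lambda_n}$ for all large $n$.
\item[\rm(ii)] Almost surely, $t_n(i)-\Lambda_n=c_i+O(e^{-\mu\Lambda_n})$ for every $i$, where $c_i\in\R$ may be random.
\end{itemize}
\end{assumption}

\begin{theorem}[{cf.\ \cite[Thm.~3.2]{YWS25b}}]\label{thm-point}
Under Assums.~\ref{as-model}--\ref{as-rate}, $\{Q_n\}$ converges a.s.\ to a point of $\Q_f$, which may depend on the sample path.
\end{theorem}

\begin{remark}[Comparison with the original conditions]\label{rem-rates}
Assumption~3.4 of \cite{YWS25b} requires the following, for positive constants $A$, $\gamma$, and $\varsigma$.
\begin{itemize}
\item[(a)] $\beta_n\ge\varsigma\alpha_n$ for large $n$, and $\ell:=\limsup_n\big(\ln\beta_n\big/\sum_{k\le n}\beta_k\big)<0$.
\item[(b)] Either $\alpha_n=1/(An\ln n)$ for $n\ge2$; or $\alpha_n=1/(An)$ for $n\ge1$ and, a.s., $\nu(n,i)/n=\omega_i+O(n^{-\gamma})$ for every $i$, with $\omega_i>0$ possibly random.
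\end{itemize}
It further requires $\varsigma$ and $-\varsigma\ell/2$ to exceed $2/\min_i\bar\tau_i+\mathrm{Lip}(f)$, and likewise $A$ in the first case of (b) and $\min\{\gamma,1/2\}A$ in the second.

Conditions (a) and (b) alone imply Assum.~\ref{as-rate} for small enough $\mu$. By (a), there is $c>0$ with $\ln\beta_n\le-c\sum_{k\le n}\beta_k\le-c\varsigma\Lambda_n/2$ for large $n$, which gives part (i). In the first case of (b), $\Lambda_n=A^{-1}\ln\ln n+\text{const}+O(1/n)$, so Assum.~\ref{as-sched}(i) gives
\[
t_n(i)-\Lambda_n=O(1/\ln n)=O(e^{-A\Lambda_n}).
\]
In the second case, $\Lambda_n=A^{-1}\ln n+\text{const}+O(1/n)$, so with $\gamma':=\min\{\gamma,1\}$,
\[
t_n(i)-\Lambda_n-A^{-1}\ln\omega_i=O(n^{-\gamma'})=O(e^{-\gamma'A\Lambda_n}).
\]
Thus Thm.~\ref{thm-point} contains \cite[Thm.~3.2]{YWS25b}. With (b), it also allows $\beta_n=(n+1)^{-b}$ for $1/2<b<1$, which (a) excludes. \qed
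\end{remark}

\section{Convergence Proofs}\label{sec-proofs}

Assumptions~\ref{as-model}--\ref{as-f} are in force throughout this section.

\subsection{Proof of Theorem~\ref{thm-set}}

We first show that Lem.~\ref{lem-track} applies to the algorithm, with $\varepsilon_n(L)\to0$. The rest of the proof is deterministic.

\subsubsection{Writing RVI Q-Learning as Recursion \eqref{eq-rec}}\label{sec-form}

Let $\phi(q)$ be the column vector with the four blocks $1$, $v_q$, $q$, and $f(q)$. The map $\phi$ is Lipschitz. We define the matrices row by row, so fix $i\in\I$ and suppress it from the notation.

Let $m_0<m_1<\cdots$ be the iterations at which $i$ is updated. Let $(\hat S_k,\hat\tau_k,\hat R_k)$ be the sample drawn for $i$ at iteration $m_k$, and let $\hat T_k:=T_{m_k}(i)$. Each $m_k$ is an a.s.\ finite stopping time. Conditioning on the events $\{m_k=n\}$ shows that the $k$th sample has law $\mathbb P_i$ and is independent of $\F_{m_k}$. The samples are therefore i.i.d. With $\mathbf e$ denoting coordinate vectors, define the row vectors
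\[
\xi_k:=(\hat R_k,\ \mathbf e_{\hat S_k},\ -\mathbf e_i,\ 0),\qquad
b_k:=\frac{\xi_k}{\max\{\hat T_k,\eta_{m_k}\}}-(0,0,0,1),\qquad
b:=\frac{\E\xi_0}{\bar\tau_i}-(0,0,0,1).
\]
Let row $i$ of $B_n$ be $\alpha_kb_k$ if $n=m_k$, and zero if $i\notin Y_n$. Let row $i$ of $B$ be $b$. Then \eqref{eq-Q} is exactly $Q_{n+1}=Q_n+B_n\phi(Q_n)$, and
\[
h(q)=B\phi(q)=g(q)+r^*-f(q).
\]
Row $i$ of $W_n$ is
\begin{equation}\label{eq-W}
\sum_{k<\nu(n,i)}\alpha_k(b_k-b)+\big(t_n(i)-t_n\big)\,b,
\end{equation}
and
\begin{equation}\label{eq-split}
b_k-b=\frac{\xi_k-\E\xi_0}{\bar\tau_i}+\delta_k\xi_k,\qquad\text{where}\quad
\delta_k:=\frac1{\max\{\hat T_k,\eta_{m_k}\}}-\frac1{\bar\tau_i}.
\end{equation}

\begin{lemma}\label{lem-noise}
Almost surely, $\hat T_k\to\bar\tau_i$ for every $i$, and $V(L)<\infty$ and $\varepsilon_n(L)\to0$ for every $L$.
\end{lemma}

\begin{proof}
By Kolmogorov's theorem, the three series
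\[
\sum_k\beta_k(\hat\tau_k-\bar\tau_i),\qquad \sum_k\alpha_k\big(|\xi_k|-\E|\xi_0|\big),\qquad \sum_k\alpha_k(\xi_k-\E\xi_0)
\]
converge a.s. Let $u_k:=\sum_{j\ge k}\beta_j(\hat\tau_j-\bar\tau_i)$, so that $u_k\to0$. By \eqref{eq-T}, the numbers $w_k:=\hat T_k-\bar\tau_i+u_k$ satisfy $w_{k+1}=(1-\beta_k)w_k+\beta_ku_k$. Since $\sum_k\beta_k=\infty$, we get $w_k\to0$. Hence $\hat T_k\to\bar\tau_i$ and $\delta_k\to0$.

Now let $m\in J_n(L)$, and take all sums over $\nu(n,i)\le k<\nu(m,i)$. We have $\sum\alpha_k=t_m(i)-t_n(i)\le dL$, so convergence of the second series gives $\sum\alpha_k|\xi_k|\le C$. As $|b_k|\le1+C|\xi_k|$, this proves $V(L)<\infty$. The same bound, \eqref{eq-split}, and convergence of the third series show that $\sum\alpha_k(b_k-b)\to0$ as $n\to\infty$, uniformly in $m$. Together with \eqref{eq-W} and Lem.~\ref{lem-clock}, this gives $\varepsilon_n(L)\to0$.
\end{proof}

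\subsubsection{Estimating the Flow and Identifying the Limit Set}

We need two propositions about the flow $\Phi$ of $\dot x=g(x)+r^*-f(x)$.

\begin{prop}\label{prp-res}\hfill
\begin{itemize}
\item[\rm(i)] $\spn(\Phi_t(q)-q^*)\le\spn(q-q^*)$ for all $q\in\R^\I$, $q^*\in\Q$, and $t\ge0$.
\item[\rm(ii)] The function $\rho(t):=\sup_q\|g(\Phi_t(q))\|/(1+\|q\|)$ is finite and nonincreasing on $[0,\infty)$, and $\rho(t)\to0$ as $t\to\infty$.
\end{itemize}
\end{prop}

\begin{prop}\label{prp-contr}
There are $L_0,C_0>0$ such that $\|\Phi_t(q)\|\le\frac14\|q\|+C_0$ for all $q$ and all $t\ge L_0$.
\end{prop}

We deduce the theorem first and prove the propositions afterwards. Obtaining boundedness from a contraction over a fixed time is the principle behind \cite{BoM00}, and invariance of the limit set is a standard step in the ODE method \cite{Ben99}.

\begin{proof}[Proof of Thm.~\ref{thm-set}]
Fix a sample path on which Lems.~\ref{lem-clock} and~\ref{lem-noise} hold.

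\emph{Boundedness.} Let $n_0:=0$ and $n_{j+1}:=\min\{m:t_m\ge t_{n_j}+L_0\}$. For large $j$ we have $n_{j+1}\in J_{n_j}(L_0+1)$, so Prop.~\ref{prp-contr} and \eqref{eq-track} give
\[
\|Q_{n_{j+1}}\|\le\tfrac14\|Q_{n_j}\|+C_0+o(1)\,(1+\|Q_{n_j}\|)\le\tfrac12\|Q_{n_j}\|+C_0+1 .
\]
Thus $\{Q_{n_j}\}$ is bounded. By the first bound in Lem.~\ref{lem-track}, so is $\{Q_n\}$.

\emph{Invariance.} It now follows from \eqref{eq-track} that $Q_{n+1}-Q_n\to0$. The set $\Omega$ of limit points of a bounded sequence with vanishing increments is nonempty, compact, and connected. Moreover, for every $L$,
\[
\max\big\{\|Q_m-\Phi_{t_m-t_n}(Q_n)\| : |t_m-t_n|\le L\big\}\to0\quad\text{as }n\to\infty .
\]
For $m\ge n$ this is \eqref{eq-track}. For $m<n$, exchange $m$ and $n$ in \eqref{eq-track} and use that the maps $\Phi_u$, $|u|\le L$, are uniformly Lipschitz. Consequently, whenever $Q_{n_k}\to q$,
\begin{equation}\label{eq-shift}
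\bar x(t_{n_k}+u)\to\Phi_u(q)\quad\text{uniformly for $u$ in bounded subsets of $\R$}.
\end{equation}
In particular, $\Phi_u(q)\in\Omega$ for all $q\in\Omega$ and $u\in\R$.

\emph{Identification.} Let $q\in\Omega$. Its backward orbit stays in the bounded set $\Omega$, so
\[
\|g(q)\|=\big\|g\big(\Phi_t(\Phi_{-t}(q))\big)\big\|\le C\rho(t)\to0\quad\text{as }t\to\infty .
\]
Hence $g=0$ on $\Omega$. The backward orbit therefore has the form $\Phi_{-t}(q)=q+z(t)$, where the scalar function $z$ solves $\dot z=f(q+z)-r^*$ with $z(0)=0$. Since $f(q+z)$ increases with $z$, we have $|z(t)|\ge t\,|f(q)-r^*|$ for $t\ge0$. Boundedness forces $f(q)=r^*$. Thus $\Omega\subset\Q_f$, which proves (i). Points of $\Q_f$ are fixed by $\Phi$, so \eqref{eq-shift} proves (ii).
\end{proof}

In proving Prop.~\ref{prp-res}, we use Schweitzer's transformation \cite{Sch71} and compare $\Phi$ with a nonexpansive flow, as in \cite{ABB01,BoS97}. Part (ii) is a continuous-time form of the asymptotic regularity argument of Ishikawa \cite{Ish76} and Goebel and Kirk \cite{GoK83}. Explicit rates are known \cite{BCP19}, but we do not need them.

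\begin{proof}[Proof of Prop.~\ref{prp-res}]
Let $\lambda:=1/\min_i\bar\tau_i$ and $H(q):=g(q)+\lambda q$. By \eqref{eq-g}, $H(q)(i)$ is a constant plus a combination of $q(i)$ and the $v_q(s')$, with nonnegative weights that sum to $\lambda$. So $H$ is $\lambda$-Lipschitz. Any two solutions $y,\tilde y$ of $\dot y=g(y)=H(y)-\lambda y$ therefore satisfy
\[
e^{\lambda t}\|y(t)-\tilde y(t)\|\le\|y(0)-\tilde y(0)\|+\lambda\int_0^te^{\lambda u}\|y(u)-\tilde y(u)\|\,du .
\]
By Gronwall's inequality, applied from any starting time, $\|y(t)-\tilde y(t)\|$ is nonincreasing.

Fix $q$ and put $y(t):=\Phi_t(q)+\int_0^t\big(f(\Phi_u(q))-r^*\big)\,du$. Since $g$ ignores scalar shifts, $\dot y(t)=g(\Phi_t(q))=g(y(t))$, and $y(0)=q$.

(i) For every scalar $z$, the point $q^*+z$ is a constant solution of $\dot y=g(y)$. Hence $\|y(t)-q^*-z\|\le\|q-q^*-z\|$. Minimize over $z$, and recall that $y(t)$ and $\Phi_t(q)$ differ by a scalar.

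(ii) Fix $q^*\in\Q$ and let $D:=\|q-q^*\|$, so that $\|y(t)-q^*\|\le D$ for $t\ge0$. The speed $\sigma(t):=\|\dot y(t)\|=\|g(\Phi_t(q))\|$ satisfies $\sigma(0)\le2\lambda D$. It is nonincreasing, as we see by comparing $y$ with $y(\cdot+\epsilon)$ and letting $\epsilon\downarrow0$.

Fix an interval $[u,u+L]$ with $u\ge0$. Choose a component and a sign so that $w(t):=\pm\dot y(t)(i)$ satisfies $w(u+L)=\sigma(u+L)$. On this interval $t\mapsto H(y(t))$ is $\lambda\sigma(u)$-Lipschitz. Since $\dot y=H(y)-\lambda y$, the function $w$ is Lipschitz and $\dot w\le\lambda(\sigma(u)-w)$ almost everywhere. Thus $e^{\lambda t}(\sigma(u)-w(t))$ is nondecreasing, and
\[
\sigma(u)-w(t)\le e^{\lambda L}\big(\sigma(u)-\sigma(u+L)\big),\qquad u\le t\le u+L .
\]
Integrating, and using $\int_u^{u+L}w(t)\,dt\le\|y(u+L)-y(u)\|\le2D$, we obtain
\[
\sigma(u)\le 2D/L+e^{\lambda L}\big(\sigma(u)-\sigma(u+L)\big).
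\]
Average this over $u=0,L,\ldots,(k-1)L$. The last term telescopes, and monotonicity of $\sigma$ gives
\[
\sigma(kL)\le2D\big(1/L+\lambda e^{\lambda L}/k\big).
\]
Since $D\le(1+\|q^*\|)(1+\|q\|)$, the claim follows by letting $k\to\infty$ and then $L\to\infty$.
\end{proof}

For Prop.~\ref{prp-contr} we use that, under weak communication, the residual controls the span. Bounds of this kind appear in \cite{KCSB26a,KCSB26b}. The underlying fact about zero rewards is classical (see \cite{ScF78} and \cite[Lem.~3.1]{YWS25b}), and we include its proof.

\begin{lemma}\label{lem-span}
For all $q\in\R^\I$, $\spn(q)\le C(1+\|g(q)\|)$.
\end{lemma}

\begin{proof}
The map $g^o:=g-g(0)$ is continuous, positively homogeneous, and unchanged by scalar shifts. It suffices to show that $g^o$ vanishes only at constant vectors. Indeed, $\|g^o\|$ is then bounded away from zero on the compact set $\{q:\min_iq(i)=0,\ \max_iq(i)=1\}$, and so $\spn(q)\le C\|g^o(q)\|$.

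Suppose $g^o(q)=0$. Then $q(i)=\sum_{s'}p_i(s')v_q(s')$, and hence $v_q(s)=\max_a\sum_{s'}p_{(s,a)}(s')v_q(s')$. Let $\pi:\cS\to\cA$ attain these maxima. The set of states where $v_q$ is largest is closed under $\pi$, and the set where $v_q$ is smallest is closed under all actions. Each set contains a state that is recurrent under $\pi$, so each meets $\cS_c$. The second set, being closed under all actions, then contains all of $\cS_c$. The two sets therefore intersect. So $v_q$ is constant, and so is $q$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prp-contr}]
Let $x(t):=\Phi_t(q)$ and let $z(t)$ be one fixed component of $x(t)$. By Lem.~\ref{lem-span} and Prop.~\ref{prp-res}(ii),
\begin{equation}\label{eq-flat}
\|g(x(t))\|+\|x(t)-z(t)\one\|\le C\big(1+\rho(t)\|q\|\big).
\end{equation}
As $f$ is Lipschitz, the ODE gives $|\dot z+f(z\one)|\le C(1+\rho(t)\|q\|)$. By Assum.~\ref{as-f}(ii), there is $\kappa>0$ such that $\sgn(z)f(z\one)\ge\kappa|z|-C$ for all $z\in\R$. Hence $\frac{d}{dt}|z|\le-\kappa|z|+C(1+\rho(t)\|q\|)$ almost everywhere, and
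\[
|z(t)|\le C+\Big(e^{-\kappa t}+C\int_0^te^{-\kappa(t-u)}\rho(u)\,du\Big)\|q\| .
\]
The coefficients of $\|q\|$ here and in \eqref{eq-flat} tend to $0$ as $t\to\infty$. Adding the two bounds proves the proposition.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-point}}

Under Assum.~\ref{as-rate}, the errors in Lem.~\ref{lem-noise} decay geometrically from one window to the next.

\begin{lemma}\label{lem-rate}
Let Assum.~\ref{as-rate} hold and put $\theta:=\mu/8$. Then a.s.\ $\varepsilon_n(L)=O(e^{-\theta t_n})$ for every $L$.
\end{lemma}

\begin{proof}
Fix $i$, keep the notation of Sec.~\ref{sec-form}, and let $\zeta_k:=\hat T_k-\bar\tau_i$. This variable is independent of the $k$th sample. So for large $k$, by \eqref{eq-T} and Assum.~\ref{as-rate}(i),
\[
\E\zeta_{k+1}^2=(1-\beta_k)^2\,\E\zeta_k^2+\beta_k^2\Var(\hat\tau_0)
\le(1-\beta_k)\,\E\zeta_k^2+\beta_k\Var(\hat\tau_0)\,e^{-\mu\Lambda_k/2}.
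\]
If $\E\zeta_k^2\le Me^{-\mu\Lambda_k/2}$ with $M\ge2\Var(\hat\tau_0)$, the right side is at most $(1-\beta_k/2)Me^{-\mu\Lambda_k/2}\le Me^{-\mu\Lambda_{k+1}/2}$, because $\beta_k\ge\mu\alpha_k$. By induction this bound holds for all large $k$ if $M$ is large enough. Thus $\E|\zeta_k|=O(e^{-2\theta\Lambda_k})$.

Comparison with an integral shows that $\sum_k\alpha_ke^{-\theta\Lambda_k}<\infty$. Since $\zeta_k$ and $\xi_k$ are independent and $\alpha_k=O(e^{-8\theta\Lambda_k})$, it follows that
\[
\sum_k\big(e^{\theta\Lambda_k}\alpha_k\big)^2<\infty
\qquad\text{and}\qquad
\E\sum_ke^{\theta\Lambda_k}\alpha_k|\zeta_k|\,|\xi_k|<\infty .
\]
Also, $|\delta_k|\le C|\zeta_k|$ for large $k$ a.s., because $\hat T_k\to\bar\tau_i>0$ and $\eta_n\to0$. Therefore $\sum_ke^{\theta\Lambda_k}\alpha_k(b_k-b)$ converges a.s.: the first term of \eqref{eq-split} is covered by Kolmogorov's theorem, and the second gives an absolutely convergent series. Summation by parts against the decreasing weights $e^{-\theta\Lambda_k}$ now yields
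\[
\sum_{k\ge m}\alpha_k(b_k-b)=O(e^{-\theta\Lambda_m}).
\]

By Assum.~\ref{as-rate}(ii), the clocks $t_n(i)$, $t_n$, and $\Lambda_n$ differ by bounded amounts, and $t_n(i)-t_n$ is within $O(e^{-\mu t_n})$ of its limit. So \eqref{eq-W} shows that $W_n$ is within $O(e^{-\theta t_n})$ of a limit. Finally, $t_{n+1}-t_n=O(\alpha_n)=O(e^{-\mu t_n})$ by \eqref{eq-mesh}.
\end{proof}

It remains to apply, in the span seminorm, the usual argument for nonexpansive dynamics with summable errors (cf.\ \cite{MiK82} and \cite[Thm.~2.1]{BrC24}).

\begin{proof}[Proof of Thm.~\ref{thm-point}]
Fix a sample path on which the preceding results hold, and let $q^*\in\Q_f$ be a limit point of the bounded sequence $\{Q_n\}$. For large $n$, put $n_0:=n$ and $n_{j+1}:=\min\{m:t_m\ge t_{n_j}+1\}$, so that $n_{j+1}\in J_{n_j}(2)$. By Prop.~\ref{prp-res}(i), \eqref{eq-track}, and Lem.~\ref{lem-rate},
\[
\spn(Q_m-q^*)\le\spn(Q_{n_j}-q^*)+Ce^{-\theta t_{n_j}},\qquad n_j\le m\le n_{j+1}.
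\]
Since $t_{n_j}\ge t_n+j$, adding these errors gives
\[
\sup_{m\ge n}\spn(Q_m-q^*)\le\spn(Q_n-q^*)+Ce^{-\theta t_n}.
\]
Let $n\to\infty$ along a subsequence on which $Q_n\to q^*$. We find that $\spn(Q_m-q^*)\to0$, so every limit point has the form $q^*+z$ for a scalar $z$. Theorem~\ref{thm-set} gives $f(q^*+z)=r^*=f(q^*)$, and Assum.~\ref{as-f}(i) forces $z=0$. Hence $Q_n\to q^*$.
\end{proof}

\section{Discussion}\label{sec-disc}

We have proved both convergence theorems of \cite{YWS25b}, under weaker hypotheses, without the SA theory of \cite{YWS25a}. The tracking estimate \eqref{eq-track} serves three purposes. Its error is a vanishing fraction of $1+\|Q_n\|$, which gives boundedness without rescaled or stopped processes. It makes the limit set invariant, so that this set can be identified from backward orbits. Finally, its errors can be added up, because the flow does not enlarge span distances to $\Q$. This last step replaces shadowing and is the reason no stepsize threshold appears.

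The argument uses the particular way in which samples enter RVI Q-learning. It does not recover the general theorems of \cite{YWS25a}, which allow other mean fields and abstract noise terms. Like \cite[Thm.~3.2]{YWS25b}, our Thm.~\ref{thm-point} does not cover the stepsizes $\alpha_n=(\ln n)/n$, for which we obtain only convergence to a set.

\end{document}
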